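\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\e}{\varepsilon}
\title{On the Kabatiansky--Levenshtein bound for manifolds\\ of nonnegative Ricci curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigenvalues of a flat torus are the squared lengths of the vectors of a lattice, so upper bounds for codes constrain its spectrum. We show that the Kabatiansky--Levenshtein bound for spherical codes, read in this way, holds with the same exponent on every closed connected manifold of nonnegative Ricci curvature, and for every connection Laplacian over it. In particular, if the dimension $n$ is large enough, then $\lambda_1$ has multiplicity at most $2^{0.402n}$, and $\lambda_k\le 4.06\,n\,(k/\mathrm{vol})^{2/n}$ for all $k\ge1$. For comparison, the sphere packing bound of OpenAI gives the constant $4+o(1)$ for $k=1$ on flat tori. The proof replaces Fourier analysis by a Li--Yau inequality for functions with positive semidefinite matrix values.
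\end{abstract}

\section{Introduction}

This paper asks how much of the theory of upper bounds for codes is a consequence of curvature alone. Friedman and Tillich \cite{FT} showed that, for linear codes, the first linear programming bound is an Alon--Boppana theorem: a graph with a large spectral gap cannot be much larger than the support of a function of small energy. Samorodnitsky \cite{Sam} obtained the whole-cube bound of OpenAI \cite{OpenAI} by replacing that function with one whose values are positive semidefinite matrices, formed from a whole eigenspace. His argument uses the Fourier transform, as do the classical bounds it improves. {\it What is new here}: we show that matrix-valued functions of this kind can be built and controlled using only a lower bound on Ricci curvature, and that they then give the exponent of Kabatiansky and Levenshtein \cite{KL}.

Throughout, $M$ is a closed connected Riemannian manifold of dimension $n\ge2$ and volume $V$. The eigenvalues of $-\Delta$, with multiplicities, are $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$. Let $E$ be a real vector bundle of rank $r$ over $M$, with a metric and a compatible connection $\nabla$. We write $N_E(\lambda)$ for the number of eigenvalues of $\nabla^*\nabla$ that are at most $\lambda$. For the trivial line bundle with the trivial connection this is $N(\lambda)=|\{j\ge0:\lambda_j\le\lambda\}|$.

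For $q\ge\frac12$ define $0<\theta\le\frac\pi2$, $\rho\ge0$ and $\kappa(q)$ by
\begin{equation}\label{eq:kappa}
\cos\theta=1-\frac1{2q},\qquad \rho=\frac{1-\sin\theta}{2\sin\theta},\qquad \kappa(q)=g(\rho),
\end{equation}
where $g(\rho)=(1+\rho)\ln(1+\rho)-\rho\ln\rho$. The Kabatiansky--Levenshtein bound says that a spherical code in $\R^n$ with minimal angle $\theta$ has at most $e^{n\kappa(q)+o(n)}$ points.

\begin{theorem}\label{thm:main}
Let $M$ have nonnegative Ricci curvature, and let $E$ be any bundle of rank $r$ as above. Then for every $k\ge1$ and every $q\ge\frac12$,
\[
N_E(q\lambda_k)~\le~ k\,r\cdot\exp\big(n\,\kappa(q)+8n^{4/5}\big).
\]
\end{theorem}

No assumption is made on the curvature of $E$, on the sectional curvature of $M$, or on its symmetries. To see the relation with codes, let $\Lambda$ be a lattice with minimal distance $d$, and let $M=\R^n/\Lambda^*$, so that $\lambda_1=4\pi^2d^2$. A flat complex line bundle over $M$ has the eigenvalues $4\pi^2|v-u|^2$, $v\in\Lambda$, for some $u\in\R^n$, and every $u$ occurs. The theorem with $k=1$ then says that a ball of radius $d\sqrt q$ contains at most $e^{n\kappa(q)+o(n)}$ points of $\Lambda$. This special case is due to \cite{KL}. Averaging over $u$ and optimizing over $q$ gives their bound $2^{-0.599n}$ on the density of lattice packings.

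On a flat torus the multiplicity of $\lambda_1$ is the kissing number of the lattice, and $\lambda_1V^{2/n}/4\pi^2$ is its Hermite invariant. For these two quantities we obtain the following.

\begin{corollary}\label{cor:main}
There is an absolute constant $n_0$ such that, if $M$ has nonnegative Ricci curvature and dimension $n\ge n_0$, then for every $k\ge1$:
\begin{enumerate}
\item the multiplicity of $\lambda_k$ is at most $k\cdot2^{0.402n}$;
\item $\lambda_k\le 4.06\,n\,(k/V)^{2/n}$.
\end{enumerate}
\end{corollary}

Without a geometric assumption, neither quantity is bounded in any dimension $n\ge3$ \cite{CdV,CD}. Under a Ricci bound, estimates of this form with a constant depending on the dimension go back to Cheng \cite{Cheng} and to Li and Yau \cite{LY80}; see \cite{HKP} for later work. The best constants that we know how to extract from earlier methods, for $k=1$, are as follows.

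The Li--Yau inequality \cite{LY86} gives $\sum_j(t\lambda_j-\frac n2)e^{-t\lambda_j}\le0$. At $t=(n+1)/(2\lambda_1)$ this bounds the multiplicity of $\lambda_1$ by $ne^{(n+1)/2}$, which is about $2^{0.721n}$. For the second claim, one can run the argument of \cite{FT} on a geodesic ball of volume at most $V/n$, using Cheng's comparison theorem. This gives the constant $\pi e/2+o(1)\approx4.27$, which on tori is the packing bound of Levenshtein \cite{Lev}.

\medskip
\noindent{\bf Discussion: are flat tori extremal?}

\noindent The table lists asymptotic upper bounds on $\lambda_1V^{2/n}/n$, together with the bounds on lattice packing density to which they specialize.
\begin{center}
\begin{tabular}{llll}
source & valid for & constant & density\\ \hline
\cite{FT} and \cite{Cheng} & $\Ric\ge0$ & $4.27$ & $2^{-0.557n}$\\
Corollary~\ref{cor:main} & $\Ric\ge0$ & $4.06$ & $2^{-0.593n}$\\
\cite{KL} & flat tori & $4.03$ & $2^{-0.599n}$\\
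\cite[Chapter 1]{OpenAI} & flat tori & $4$ & $2^{-0.604n}$
\end{tabular}
\end{center}
By the Minkowski--Hlawka theorem, no constant below $2\pi/e\approx2.31$ is possible, even for tori.

We do not improve any bound for lattices. For them the exponents of \cite{KL} were slightly lowered in 2026, see \cite{OpenAI,Salmon}, and we have not been able to carry these last improvements over to manifolds. We also lose a little in passing from Theorem~\ref{thm:main} to the volume, because a general manifold has no family of flat line bundles to average over. It is natural to ask whether the constant $4+o(1)$ holds whenever $\Ric\ge0$. More boldly, one can ask whether flat tori asymptotically maximize $\lambda_1V^{2/n}$ in this class.

\section{Proofs}

We write $P_t=e^{t\Delta}$ for the heat semigroup on functions and $p_t(x,y)>0$ for its kernel. On matrix-valued functions $P_t$ acts entry by entry. Integrals without a specified domain are over $M$. We fix a real orthonormal basis $u_0,u_1,\ldots$ of eigenfunctions, with $-\Delta u_j=\lambda_ju_j$. All lemmas of this section are proved in Section~\ref{sec:rest}.

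\subsection{Proof of Corollary~\ref{cor:main}}

We need some elementary properties of $\kappa$.

\begin{lemma}\label{lem:kappa}
For $q>\frac12$ we have $0\le q\kappa'(q)\le1$. For $q\ge1$ we have $\kappa(q)\le0.3918\,q-0.0966$.
\end{lemma}

The first claim of the corollary is Theorem~\ref{thm:main} for the trivial line bundle and $q=1$, since $\kappa(1)/\ln2=0.4014\ldots$.

For the second claim we use two standard comparison facts for $\Ric\ge0$. Let $B(x,R)$ be a geodesic ball, and let $v$ be the volume of the Euclidean ball of radius $R$. Bishop's theorem says that $B(x,R)$ has volume at most $v$. Moreover,
\begin{equation}\label{eq:mass}
\int_{B(x,R)}p_t(x,y)\,dy~\ge~\int_{\{y\in\R^n:|y|\le R\}}(4\pi t)^{-n/2}e^{-|y|^2/4t}\,dy .
\end{equation}
Indeed, by Laplacian comparison, a radially nonincreasing solution of the Euclidean heat equation becomes a subsolution on $M$ when composed with $d(x,\cdot)$, as in \cite{CY}. Applying this to smooth approximations of the indicator of a ball gives \eqref{eq:mass}.

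Rescale the metric so that $V=k$, and put
\[
t=\frac{2^{-2/n}}{4\pi\sqrt e},\qquad R=\sqrt{nt},\qquad Z=\sum_{j\ge k}e^{-2t\lambda_j}.
\]
With this choice, the integrand on the right of \eqref{eq:mass} is at least $2$ throughout the ball. Let $\Gamma$ be the integral operator whose kernel is the indicator of $d(x,y)\le R$. Its operator norm is at most $v$, and its Hilbert--Schmidt norm is at most $\sqrt{kv}$. Therefore
\[
2kv~\le~\iint_{d(x,y)\le R}p_t(x,y)\,dx\,dy~=~\sum_je^{-t\lambda_j}\langle u_j,\Gamma u_j\rangle~\le~kv+\sqrt{Z\cdot kv},
\]
where we treated the terms with $j<k$ and $j\ge k$ separately. Thus $Z\ge kv$. By Stirling's formula,
\begin{equation}\label{eq:Zlower}
Z/k~\ge~(2\pi et)^{n/2}e^{o(n)}~=~e^{-c_0n+o(n)},\qquad c_0=\tfrac12\ln2-\tfrac14=0.09657\ldots
\end{equation}

Suppose that $\lambda_k>4.06n$. Since $4.06/(2\pi\sqrt e)=0.39192\ldots$, the number $\beta=2t\lambda_k$ is at least $0.3919n$ for large $n$. Theorem~\ref{thm:main} and Lemma~\ref{lem:kappa} give
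\[
Z~\le~\beta\int_1^\infty e^{-\beta q}N(q\lambda_k)\,dq~\le~k\,e^{-0.0966n+8n^{4/5}}\cdot\frac{\beta}{\beta-0.3918n}.
\]
The last fraction is at most $3919$. This contradicts \eqref{eq:Zlower} once $n$ exceeds an absolute constant. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We first introduce some notation for matrices. They are real, with inner product $\langle X,Y\rangle=\tr(X^{\mathsf T}Y)$ and norm $|X|$. For a positive semidefinite $X$, let $S(X)=-\tr(X\ln X)$. Let $\tail_D(X)$ be the sum of all the eigenvalues of $X$ except the $\lfloor D\rfloor$ largest ones. If $X=X'+X''$, where both summands are positive semidefinite and $X'$ has rank at most $D$, then restricting $X$ to the kernel of $X'$ shows that
\begin{equation}\label{eq:tail}
\tail_D(X)\le\tr X''.
\end{equation}

The first lemma is an Alon--Boppana theorem with multiplicities. It plays the role of the rank argument in \cite{Sam}, and needs no assumption on curvature.

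\begin{lemma}\label{lem:AB}
Let $0<\e<1$. Let $G$ be a smooth function from $M$ to the positive semidefinite $m\times m$ matrices, such that
\[
\int G^2=\frac1mI,\qquad\int|\nabla G|^2\le(1-\e)\lambda_k,\qquad\int\tail_D(G^2)\le\frac\e2 .
\]
Then $m\le12\,kD/\e^2$.
\end{lemma}

We will obtain $G$ by smoothing a Gram matrix with the heat flow and taking a square root. The next lemma, which is the main step, bounds the energy and the entropy of the result.

\begin{lemma}\label{lem:heat}
Assume $\Ric\ge0$. Let $\tau,\rho>0$, let $s=\tau\rho(\rho+1)$, and define $0<\theta<\frac\pi2$ by $\sin\theta=1/(2\rho+1)$. Let $\psi_1,\ldots,\psi_m$ be linearly independent smooth sections of $E$, and put
\[
F_0(x)=\big(\langle\psi_i(x),\psi_j(x)\rangle\big)_{i,j},\qquad\gamma=\sum_i|\nabla\psi_i|^2,\qquad F=P_sF_0,\qquad f=\tr F .
\]
Then $F$ is positive definite, and the following holds.
\begin{enumerate}
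\item If $\int f=1$ and $\int\gamma\le\frac n{2\tau}$, then $\int|\nabla F^{1/2}|^2\le\frac n\tau(1-\cos\theta)$.
\item For a number $0<A<1$ depending only on $\rho$, at every point of $M$,
\[
S(F)-P_s\big(S(F_0)\big)~\le~n\,g(\rho)\,f+A\Big(\tau P_s\gamma+s\Delta f-\frac n2f\Big).
\]
\end{enumerate}
\end{lemma}

The last lemma is a dual form of the known reverse Poincar\'e inequality for the heat semigroup (see \cite{BL}).

\begin{lemma}\label{lem:kernel}
Assume $\Ric\ge0$. For $s>0$, $z\in M$, $\xi\in T_zM$ and $c\in\R$,
\[
\int\frac{\big(\langle\xi,\nabla_zp_s(x,z)\rangle+c\,\Delta_zp_s(x,z)\big)^2}{p_s(x,z)}\,dx~\le~\frac{|\xi|^2}{2s}+\frac{nc^2}{2s^2}.
\]
\end{lemma}

We now prove the theorem. Put
\[
\lambda=q\lambda_k,\qquad\e=\tfrac12n^{-1/5},\qquad q'=\frac q{1-\e}.
\]
Let $\theta$ and $\rho$ be the numbers attached to $q'$ by \eqref{eq:kappa}. Then $\cos\theta\ge\e$, so $\rho>0$. Put
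\[
\tau=\frac n{2\lambda},\qquad s=\tau\rho(\rho+1)=\frac\tau4\cot^2\theta,\qquad L=\sqrt{\frac{n(1+2\tan^2\theta)}{\e}}~\le~4n^{4/5}.
\]
We may assume that $m=N_E(\lambda)$ is positive. Let $\phi_1,\ldots,\phi_m$ be orthonormal eigensections of $\nabla^*\nabla$, with eigenvalues $\mu_i\le\lambda$. For $x\in M$, define an inner product on sections by
\[
\langle\phi,\psi\rangle_x=\int\langle\phi(z),\psi(z)\rangle\,p_s(x,z)\,dz,
\]
and write $\|\cdot\|_x$ for its norm. Let
\[
F(x)=\frac1m\big(\langle\phi_i,\phi_j\rangle_x\big)_{i,j},\qquad G=F^{1/2}.
\]
Then $\int G^2=\frac1mI$. The first claim of Lemma~\ref{lem:heat}, with $\psi_i=\phi_i/\sqrt m$, gives
\[
\int|\nabla G|^2~\le~2\lambda(1-\cos\theta)~=~\frac\lambda{q'}~=~(1-\e)\lambda_k .
\]
To apply Lemma~\ref{lem:AB}, it remains to show that $F(x)$ is close to a matrix of small rank.

\medskip
\noindent{\it An auxiliary operator.} Fix $x$ and write $p=p_s(x,\cdot)$. Consider the operator
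\[
H_x\psi=\tau\,\nabla^*\nabla\psi+\frac{-\tau\,\nabla_{\nabla p}\,\psi+s\,(\Delta p)\,\psi}{p}.
\]
It is elliptic and self-adjoint with respect to $\langle\cdot,\cdot\rangle_x$, so it has discrete spectrum and smooth eigensections. Its quadratic form is
\[
\langle\psi,H_x\psi\rangle_x=\tau P_s\big(|\nabla\psi|^2\big)(x)+s\,\Delta P_s\big(|\psi|^2\big)(x).
\]
Let $\Pi_x$ be its spectral projection onto $(-\infty,\frac n2+L]$. We claim that
\begin{equation}\label{eq:count}
\operatorname{rank}\Pi_x~\le~D,\qquad\text{where } D=r\,e^{n\,g(\rho)+L}.
\end{equation}
Let $\ell\ge1$ be the rank, and let $\chi_1,\ldots,\chi_\ell$ be a basis of the range of $\Pi_x$, orthonormal with respect to $\langle\cdot,\cdot\rangle_x$. Apply the second claim of Lemma~\ref{lem:heat} to the sections $\chi_i/\sqrt\ell$, at the point $x$. There the smoothed Gram matrix is $I/\ell$, which has trace $1$ and entropy $\ln\ell$. The bracket in the lemma equals $\frac1\ell\sum_i\langle\chi_i,H_x\chi_i\rangle_x-\frac n2$, which is at most $L$.

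The unsmoothed Gram matrix $F_0$ of these sections has rank at most $r$ at every point. Hence $S(F_0)\le f_0\ln r-f_0\ln f_0$, where $f_0=\tr F_0$. Since $P_sf_0(x)=1$, Jensen's inequality gives $P_s(S(F_0))(x)\le\ln r$. Altogether $\ln\ell-\ln r\le n\,g(\rho)+L$, which is \eqref{eq:count}.

\medskip
\noindent{\it The $\phi_i$ are almost eigensections of $H_x$.} By the definition of $H_x$,
\[
\big\|(H_x-\tau\mu_i)\phi_i\big\|_x^2=\int\frac{\big|-\tau\,\nabla_{\nabla_zp_s(x,z)}\,\phi_i(z)+s\,\Delta_zp_s(x,z)\,\phi_i(z)\big|^2}{p_s(x,z)}\,dz .
\]
We integrate over $x$. For fixed $z$ we apply Lemma~\ref{lem:kernel} to each coordinate in an orthonormal basis of the fiber $E_z$. This gives
\[
\int\big\|(H_x-\tau\mu_i)\phi_i\big\|_x^2\,dx~\le~\int\Big(\frac{\tau^2}{2s}|\nabla\phi_i|^2+\frac n2|\phi_i|^2\Big)~\le~n\tan^2\theta+\frac n2~=~\frac\e2L^2 .
\]
Since $\tau\mu_i\le\frac n2$, the spectral theorem gives
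\[
\|(1-\Pi_x)\phi_i\|_x\le L^{-1}\|(H_x-\tau\mu_i)\phi_i\|_x .
\]
Now $mF(x)$ is the sum of the Gram matrices of the sections $\Pi_x\phi_i$ and of the sections $(1-\Pi_x)\phi_i$. By \eqref{eq:count} the first has rank at most $D$. So \eqref{eq:tail} yields
\[
\int\tail_D\big(F(x)\big)\,dx~\le~\frac1{mL^2}\sum_i\int\big\|(H_x-\tau\mu_i)\phi_i\big\|_x^2\,dx~\le~\frac\e2 .
\]

\medskip
\noindent{\it Conclusion.} Lemma~\ref{lem:AB} gives $m\le48\,n^{2/5}\,kr\,e^{n\kappa(q')+L}$. By Lemma~\ref{lem:kappa},
\[
\kappa(q')\le\kappa(q)+\ln\frac1{1-\e}\le\kappa(q)+n^{-1/5}.
\]
Finally, $L\le4n^{4/5}$, and $\ln(48n^{2/5})\le3n^{4/5}$ for $n\ge2$. \qed

\medskip
We comment on the sources of the argument. The quantities $\tr(X^{1/2}Y^{1/2})$ and $S(X)$ entered bounds for codes through the classical--quantum channels of Alrabiah and Guruswami \cite{AG}; see also \cite{GJL}. Bounding the dimension of a space of functions through its local Gram matrices is the method of Colding and Minicozzi \cite{CM}. Fisher informations of matrices were used along a heat flow by K\"onig and Smith \cite{KS}.

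The point that gives the exact exponent is to follow a one-parameter family of Fisher informations $J_a$, $0<a<1$, familiar from the theory of monotone metrics \cite{Petz,LR}. Both the energy of $F^{1/2}$ and the entropy production are averages of the $J_a$. Each $J_a$ separately satisfies a Li--Yau inequality, with its own shift in time. The proof of that inequality follows the scalar semigroup argument of Bakry and Ledoux \cite{BL}.

\section{Proofs of the remaining claims}\label{sec:rest}

\subsubsection*{Proof of Lemma~\ref{lem:kappa}}

Put $w=\tan(\theta/2)$, so that $0<w<1$ for $q>\frac12$. Then $q=\frac{1+w^2}{4w^2}$ and $\rho=\frac{(1-w)^2}{4w}$. Since $g'(\rho)=\ln(1+1/\rho)$, we get
\[
\kappa'(q)=w(1-w^2)\ln\frac{1+w}{1-w}.
\]
The logarithm is at most $2w/(1-w^2)$, so $0\le q\kappa'(q)\le(1+w^2)/2\le1$.

The range $q\ge1$ corresponds to $w\le1/\sqrt3$. There both $w(1-w^2)$ and the logarithm increase with $w$, while $q$ decreases. So $\kappa$ is concave on $[1,\infty)$ and lies below its tangents. At $w=0.4842$ we have
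\[
q=1.316327\ldots,\qquad\kappa(q)=0.419081\ldots,\qquad\kappa'(q)=0.391775\ldots.
\]
The tangent at this point has slope less than $0.3918$ and constant term $-0.09662\ldots$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:AB}}

Let $\widehat G_j=\int Gu_j$. These are symmetric matrices, and Parseval's identity gives $\sum_j\widehat G_j^2=\frac1mI$. Put
\[
G^\flat=\sum_{j<k}\widehat G_ju_j,\qquad\omega=\int|G^\flat|^2,\qquad K=\sum_{j<k}u_j^2 .
\]
Since $\int|\nabla G|^2=\sum_j\lambda_j|\widehat G_j|^2\ge\lambda_k(1-\omega)$, we have $\omega\ge\e$. For a unit vector $y\in\R^m$, the Cauchy--Schwarz inequality gives
\[
|G^\flat(x)y|^2\le K(x)\sum_{j<k}|\widehat G_jy|^2\le\frac{K(x)}m .
\]
So the operator norm of $G^\flat(x)$ is at most $\sqrt{K(x)/m}$.

Write $G(x)=G'+G''$, where $G'$ is the part belonging to the $\lfloor D\rfloor$ largest eigenvalues. Then $\tr G'\le\sqrt D\,|G(x)|$ and $|G''|^2=\tail_D(G(x)^2)$. Hence, pointwise,
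\[
\langle G,G^\flat\rangle~\le~\sqrt{DK/m}\;|G|+\sqrt{\tail_D(G^2)}\;|G^\flat| .
\]
We integrate, using $\int K=k$ and $\int|G|^2=1$, and obtain
\[
\omega~\le~\sqrt{kD/m}+\sqrt{\e\omega/2}~\le~\sqrt{kD/m}+\omega/\sqrt2 .
\]
Thus $kD/m\ge(1-2^{-1/2})^2\e^2\ge\e^2/12$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:heat}}

Let $0<a<1$ and $b=1-a$. For a positive definite matrix $F$, the map $\cM_FX=aFX+bXF$ is a positive definite operator on the space of all $m\times m$ matrices. For a smooth function $F$ with positive definite values, define the function
\[
J_a(F)=\sum_i\big\langle\nabla_iF,\ \cM_F^{-1}\nabla_iF\big\rangle .
\]
Here and below, the indices $i,j$ of derivatives refer to an orthonormal frame. We first prove a Li--Yau inequality for $J_a$.

\begin{lemma}\label{lem:LY}
Assume $\Ric\ge0$. Let $F_0$ be smooth and positive definite, and let $F_t=P_tF_0$ and $f_t=\tr F_t$. Then for $0<a<1$, $t\ge0$ and $T>0$,
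\[
(t+T)^2\big(J_a(F_t)-\Delta f_t\big)~\le~T^2\big(P_t(J_a(F_0))-\Delta f_t\big)+\frac{nt}2f_t .
\]
\end{lemma}

\begin{proof}
We drop the index $t$, and write $\cM=\cM_F$ and $J=J_a(F)$. Let $\cL=\sum_j\nabla_j\nabla_j-\partial_t$, acting on functions and on tensors. Define the matrix-valued $1$-form $\Lambda=\cM^{-1}\nabla F$, so that $J=\sum_i\langle\Lambda_i,\cM\Lambda_i\rangle$.

The operator $\cM$ depends linearly on $F$, so $\cL\cM=0$. Bochner's formula gives $\cL\nabla F=\Ric(\nabla F)$. Applying $\cL$ to the identity $\nabla F=\cM\Lambda$, we find
\[
\sum_j\Ric_{ij}\cM\Lambda_j=\cM(\cL\Lambda)_i+2\sum_j(\nabla_j\cM)\nabla_j\Lambda_i .
\]
The operators $\cM$ and $\nabla_j\cM$ are self-adjoint. So the product rule, followed by the last identity, gives
\begin{align*}
\cL J&=2\sum_i\langle\Lambda_i,\cM(\cL\Lambda)_i\rangle+4\sum_{i,j}\langle\Lambda_i,(\nabla_j\cM)\nabla_j\Lambda_i\rangle+2\sum_{i,j}\langle\nabla_j\Lambda_i,\cM\nabla_j\Lambda_i\rangle\\
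&=2\sum_{i,j}\Ric_{ij}\langle\Lambda_i,\cM\Lambda_j\rangle+2\sum_{i,j}\langle\nabla_j\Lambda_i,\cM\nabla_j\Lambda_i\rangle .
\end{align*}
The first sum on the last line is nonnegative, since $\Ric\ge0$.

To bound the second sum, note that $\cM I=F$. Hence $\langle F,\Lambda_i\rangle=\langle I,\nabla_iF\rangle=\nabla_if$. Taking the divergence gives $J+\langle F,\dv\Lambda\rangle=\Delta f$. Put $Y=J-\Delta f$. For every real $c$,
\begin{align*}
0&\le\sum_{i,j}\big\langle\nabla_j\Lambda_i+c\,\delta_{ij}I,\ \cM(\nabla_j\Lambda_i+c\,\delta_{ij}I)\big\rangle\\
&=\sum_{i,j}\langle\nabla_j\Lambda_i,\cM\nabla_j\Lambda_i\rangle-2cY+nc^2f .
\end{align*}
Since $\cL f=\cL\Delta f=0$, it follows that $\cL Y\ge4cY-2nc^2f$. Taking $c=\frac1{2(t+T)}$, we see that the function $U=(t+T)^2Y-\frac n2(t+T)f$ satisfies $\cL U\ge0$. Therefore $U_t\le P_tU_0$, which is the claim.
\end{proof}

We return to Lemma~\ref{lem:heat}. The matrix $F$ is positive definite because $p_s>0$ and the sections are independent. We may replace $F_0$ by $F_0+\eta I$ with $\eta>0$, keeping $\gamma$ unchanged, and let $\eta\to0$ in the final inequalities. We keep the name $F_0$ for the perturbed function.

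\medskip
\noindent{\it The initial bound.} We claim that $J_a(F_0)\le\gamma/(ab)$. Fix a point and an orthonormal basis of the fiber. Let $\Psi$ and $W_i$ be the $m\times r$ matrices whose rows are, respectively, the values of the sections and of their covariant derivatives in the direction $i$. Then $F_0\succeq\Psi\Psi^{\mathsf T}$ and $\nabla_iF_0=\Psi W_i^{\mathsf T}+W_i\Psi^{\mathsf T}$. For any matrix $X$,
\begin{align*}
2\langle X,\nabla_iF_0\rangle-\langle X,\cM_{F_0}X\rangle
&\le2\langle\Psi^{\mathsf T}X,W_i^{\mathsf T}\rangle-a|\Psi^{\mathsf T}X|^2+2\langle X\Psi,W_i\rangle-b|X\Psi|^2\\
&\le\Big(\frac1a+\frac1b\Big)|W_i|^2=\frac{|W_i|^2}{ab}.
\end{align*}
The claim follows by taking $X=\cM_{F_0}^{-1}\nabla_iF_0$ and summing over $i$.

We now apply Lemma~\ref{lem:LY} with the shift $T=\tau ab$, which depends on $a$. This gives
\begin{equation}\label{eq:Ja}
J_a(F_t)~\le~\frac{\tau T}{(t+T)^2}P_t\gamma+\Big(1-\frac{T^2}{(t+T)^2}\Big)\Delta f_t+\frac{nt}{2(t+T)^2}f_t .
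\end{equation}
Observe also that $s+T=\tau(\rho+a)(\rho+b)$.

\medskip
\noindent{\it Two averages of $J_a$.} For $y,z>0$ we have the elementary integrals
\begin{equation}\label{eq:int}
\frac2\pi\int_0^1\frac{\sqrt{ab}\;da}{ay+bz}=\frac1{(\sqrt y+\sqrt z)^2},\qquad\int_0^1\frac{da}{ay+bz}=\frac{\ln y-\ln z}{y-z},
\end{equation}
where the last quotient is read as $1/y$ if $y=z$. At a given point, choose a basis in which $F_t$ is diagonal, with entries $y_1,\ldots,y_m$. Then
\[
J_a(F_t)=\sum_{i,\alpha,\beta}\frac{(\nabla_iF_t)_{\alpha\beta}^2}{ay_\alpha+by_\beta}.
\]
In this basis, the $(\alpha,\beta)$ entries of $\nabla_iF_t^{1/2}$ and $\nabla_i\ln F_t$ are obtained from that of $\nabla_iF_t$ by multiplying it by $(\sqrt{y_\alpha}+\sqrt{y_\beta})^{-1}$ and by $\frac{\ln y_\alpha-\ln y_\beta}{y_\alpha-y_\beta}$, respectively. So \eqref{eq:int} gives
\begin{align}
|\nabla F_t^{1/2}|^2&=\frac2\pi\int_0^1\sqrt{ab}\;J_a(F_t)\,da,\label{eq:energy}\\
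(\partial_t-\Delta)S(F_t)&=\sum_i\langle\nabla_iF_t,\nabla_i\ln F_t\rangle=\int_0^1J_a(F_t)\,da.\label{eq:entropy}
\end{align}

\medskip
\noindent{\it The first claim.} Take $t=s$ in \eqref{eq:Ja}, let $\eta\to0$, and integrate over $M$. Using $\int f=1$ and $\tau\int\gamma\le\frac n2$, we get
\[
\int J_a(F)~\le~\frac n{2(s+T)}~=~\frac n{2\tau(2\rho+1)}\Big(\frac1{\rho+a}+\frac1{\rho+b}\Big).
\]
Since $\rho+a=a(\rho+1)+b\rho$, and similarly for $\rho+b$, equations \eqref{eq:energy} and \eqref{eq:int} give
\[
\int|\nabla F^{1/2}|^2~\le~\frac n\tau\cdot\frac{(\sqrt{\rho+1}-\sqrt\rho)^2}{2\rho+1}~=~\frac n\tau(1-\cos\theta).
\]

\medskip
\noindent{\it The second claim.} By \eqref{eq:entropy} and Duhamel's formula,
\[
S(F_s)-P_s\big(S(F_0)\big)=\int_0^1\!\!\int_0^sP_{s-t}\big(J_a(F_t)\big)\,dt\,da .
\]
The operator $P_{s-t}$ sends $P_t\gamma$, $\Delta f_t$ and $f_t$ to $P_s\gamma$, $\Delta f_s$ and $f_s$. The integrals over $0\le t\le s$ of the three coefficients in \eqref{eq:Ja} are
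\[
\tau\cdot\frac s{s+T},\qquad s\cdot\frac s{s+T},\qquad\frac n2\Big(\ln\frac{s+T}T-\frac s{s+T}\Big).
\]
Set
\[
A=\int_0^1\frac s{s+T}\,da=\int_0^1\frac{\rho(\rho+1)}{(\rho+a)(\rho+b)}\,da,
\]
which lies in $(0,1)$. The remaining term is
\[
\frac12\int_0^1\ln\frac{s+T}T\,da=\int_0^1\ln\frac{\rho+a}a\,da=g(\rho).
\]
Letting $\eta\to0$ proves the claim. \qed

\subsubsection*{Proof of Lemma~\ref{lem:kernel}}

For a smooth function $h$, let $\Phi(t)=P_t\big((P_{s-t}h)^2\big)(z)$. Then $\Phi'(t)=2P_t\big(|\nabla P_{s-t}h|^2\big)(z)$. By Bochner's formula and Jensen's inequality,
\[
\Phi''(t)\ge\frac4nP_t\big((\Delta P_{s-t}h)^2\big)(z)\ge\frac4n\big(\Delta P_sh(z)\big)^2 .
\]
Since $\Phi(0)\ge0$, it follows that
\[
P_s(h^2)(z)~\ge~2s\,|\nabla P_sh(z)|^2+\frac{2s^2}n\big(\Delta P_sh(z)\big)^2 .
\]
Now take $h(x)=\big(\langle\xi,\nabla_zp_s(x,z)\rangle+c\,\Delta_zp_s(x,z)\big)/p_s(x,z)$, with $z$ fixed. The integral in the lemma is $Q=P_s(h^2)(z)$. By the choice of $h$ and the Cauchy--Schwarz inequality,
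\[
Q~=~\langle\xi,\nabla P_sh(z)\rangle+c\,\Delta P_sh(z)~\le~\Big(\frac{|\xi|^2}{2s}+\frac{nc^2}{2s^2}\Big)^{1/2}Q^{1/2}.
\]
This proves the lemma. \qed

\end{document}
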